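# A Short Regret Analysis of Approximate Allocation Matching for Structural Causal Bandits, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structural causal bandit, an agent intervenes on a system whose causal graph is known and whose distributions are not. The main theorem of Wei, Elahi, Ghasemi and Kocaoglu (2023) is a finite time logarithmic regret bound for their algorithm, SCM-AAM. We give a short, self-contained analysis of this algorithm and show that the theorem is false as printed. With $K$ interventions and exploration parameter $\epsilon$, the printed bound holds for all instances exactly when $\epsilon K/(1-\epsilon K)\ge K-2$. One change repairs it: the greedy exploration step should skip the empirically best intervention. With this change we prove the published bound, with the same leading constant, for every instance and every admissible parameter. The same proof gives a bound for the unchanged algorithm, which our counterexamples attain. The argument consists of three elementary lemmas and a pathwise count.

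## 1 Introduction

A decision-maker who knows how the variables of a system influence one another can learn about one intervention by performing another. Structural causal bandits [8] model this situation. A regret analysis of such a problem must control a confidence set that is shared by all interventions.

Allocation matching is a general way to use shared information. The OSSB algorithm of Combes, Magureanu and Proutiere [2] alternates between exploitation, forced exploration, and exploration guided by a regret lower bound. Its authors identify the continuity of the target allocation as the most involved step of their analysis. Van Parys and Golrezaei [11] treat convex families of finitely supported distributions through duality.

The closest work is that of Wei, Elahi, Ghasemi and Kocaoglu [12], who adapt this design to causal graphs with unobserved confounders. Their main result is the regret upper bound [12, Th. 2]. Its proof uses nine auxiliary statements, three of them imported: a deviation inequality from [11], a stopping-time form of Hoeffding's inequality, and Berge's maximum theorem. We know of no later proof or correction. Their asymptotic lower bound, which is of Graves–Lai type [4], is neither used nor affected here.

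We make the following contributions.

- We show that [12, Th. 2] cannot be proved as printed, and determine exactly the parameters for which it is true.
- We prove its bound in full generality after changing the range of one $\arg\max$. For the unchanged algorithm, we prove a replacement bound that is valid for all admissible parameters.
- We remove the three imported results and the continuity analysis of the allocation. The only outside tools are the inequalities of Markov, Hoeffding and Pinsker, and the joint lower semicontinuity of the Kullback–Leibler (KL) divergence.

Several of our ingredients are known. The division into phases and the forced exploration estimates come from [2, 12]. Sampling the best challenger to the empirical leader is part of LUCB [7]. Our concentration lemma is a variant of peeling [3, 9], with a geometric grid of exponential tilts as in [5] and the coordinatewise form of the KL divergence used in [1, 11]. Our compactness step is the usual argument for upper semicontinuity of a maximum. Integrable random times after which all estimates are accurate are a standard device; see, for example, [10].

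## 2 Problem Statement and Background

### 2.1 Causal Bandit Problem with Confounders

A causal graph $\mathcal G$ has observable variables $\mathbf V=(V_1,\dots,V_n)$ with joint domain $\Omega$. The reward $V_n\in[0,1]$ cannot be intervened on. Let $\mathcal I$ be the set of interventions on possibly optimal minimal intervention sets [8], and let $K=|\mathcal I|\ge2$. Selecting $s\in\mathcal I$ returns an independent sample of $\mathbf V$ from a distribution $P_s$ with mean reward $\mu_s$. Write $\mathcal P=\langle P_s\rangle_{s\in\mathcal I}$. The assumptions are those of [12].

**Assumption 1.** *The domain $\Omega$ is finite.*

**Assumption 2.** *Exactly one intervention $s_*\in\mathcal I$ attains the largest mean reward $\mu_*$.*

Let $\Delta_s=\mu_*-\mu_s$. A policy that selects $S_t$ in round $t$ has expected regret $R_T=\mathbb E\sum_{t\le T}\Delta_{S_t}$.

### 2.2 Space of Interventional Distribution Tuples

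The true tuple $\mathcal P$ lies in the space $\mathcal M_{\mathcal G}$ generated by canonical structural causal models [13], [12, Def. 2]. Its members have the form

$$P'_s(v)=\prod_j b_{j,s,v}^{\top}\,p_j .$$

Here $j$ ranges over the confounded components of $\mathcal G$, each $b_{j,s,v}$ is a fixed zero–one vector, and each $p_j$ is an arbitrary probability vector on the deterministic structural equations of component $j$. We use three immediate properties.

- **(M1)** $\mathcal M_{\mathcal G}$ is compact, being a continuous image of a product of simplices.
- **(M2)** The tuples $\mathcal P'$ with $D(P_s\|P'_s)<\infty$ for all $s$ are dense in $\mathcal M_{\mathcal G}$. Indeed, strictly positive vectors $p_j$ give such a tuple.
- **(M3)** If $v$ is consistent with $s$, some tuple in $\mathcal M_{\mathcal G}$ has $P'_s(v)=1$, namely the one with constant structural equations $V_i\equiv v_i$. Inconsistent outcomes always have probability zero.

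For any tuple $\mathcal Q$ of distributions on $\Omega$, write $\mu_s(\mathcal Q)=\sum_v v_nQ_s(v)$ and $\|\mathcal Q-\mathcal P\|=\max_s\|Q_s-P_s\|_1$.

## 3 SCM-based Causal Bandit Algorithm

Fix $\epsilon\in(0,1/K)$ and $\gamma>0$, and put

$$\ell_t=(1+\gamma)\ln t,\qquad \beta=\frac{\epsilon K}{1-\epsilon K}.$$

Statistics indexed by $t$ are taken at the start of round $t$. Thus $N_t(s)$ counts the earlier selections of $s$, and $N_t^{\rm e}$ counts the earlier exploration rounds. The empirical distributions are $\bar{\mathcal P}_t=\langle\bar P_{s,t}\rangle_s$, with mean rewards $\bar\mu_{s,t}$. The confidence set and upper confidence bounds of [12] are

$$\mathcal C_t=\Big\{\mathcal P'\in\mathcal M_{\mathcal G}:\sum_sN_t(s)D(\bar P_{s,t}\|P'_s)\le\ell_t\Big\},$$

$$\tilde\mu_s(\mathcal C)=\sum_{v\in\Omega}v_n\max_{\mathcal P'\in\mathcal C}P'_s(v),\qquad U_t(s)=\tilde\mu_s(\mathcal C_t).$$

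Our results allow any tie-breaking rule, and any convention for $U_t$ when $\mathcal C_t$ is empty.

**Algorithm 1 (SCM-AAM).** Select each intervention once. In each round $t>K$, apply the first applicable step.

1. *Exploitation.* If some $s$ has $\bar\mu_{s,t}>U_t(x)$ for all $x\ne s$, select it.
2. *Forced exploration.* If $\min_sN_t(s)\le\epsilon N^{\rm e}_t$, select a minimizer of $N_t$.
3. *Greedy exploration.* Select a maximizer of $U_t$
   - over $\mathcal I$, under the **original rule** of [12];
   - over $\mathcal I\setminus\{\hat s_t\}$, where $\hat s_t$ maximizes $\bar\mu_{s,t}$, under the **challenger rule**.

Steps 2 and 3 both count as exploration rounds.

## 4 Finite Time Regret Analysis

For $\rho\in(0,1]$, $\eta\ge0$ and any tuple $\mathcal Q$, define

$$\mathcal C_s^\rho(\eta,\mathcal Q)=\Big\{\mathcal P'\in\mathcal M_{\mathcal G}:\eta D(Q_s\|P'_s)+\rho\eta\sum_{x\ne s}D(Q_x\|P'_x)\le1\Big\},$$

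which is all of $\mathcal M_{\mathcal G}$ when $\eta=0$. For $s\ne s_*$, let

$$\zeta_s^\rho=\begin{cases}0,&\tilde\mu_s(\mathcal M_{\mathcal G})\le\mu_*,\\ \sup\{\eta\ge0:\tilde\mu_s(\mathcal C_s^\rho(\eta,\mathcal P))\ge\mu_*\},&\text{otherwise.}\end{cases}$$

We need two values of $\rho$:

$$\zeta_s=\zeta_s^{\epsilon/2},\qquad \xi=\max_{s\ne s_*}\zeta_s^1 .$$

The number $\zeta_s$ is the constant $\zeta_s(\mathcal P)$ of [12, Th. 2]. The number $\xi$ is the rate at which uniform sampling rules out all suboptimal interventions. The sets $\mathcal C_s^\rho$ shrink as $\rho$ grows, so $\xi\le\max_{s\ne s_*}\zeta_s$.

**Theorem 1.** *Let $\mathcal P\in\mathcal M_{\mathcal G}$ satisfy Assumptions 1 and 2, and let $\epsilon\in(0,1/K)$, $\gamma>0$ and $\kappa>0$. There is a constant $c$, depending on the instance and on $\epsilon,\gamma,\kappa$, such that the following bounds hold for every $T\ge1$.*

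*(a) Under the challenger rule,*

$$R_T\le(1+\kappa)(1+\gamma)\sum_{s\ne s_*}\zeta_s(\Delta_s+\beta)\ln T+c.\tag{1}$$

*(b) Under either rule,*

$$R_T\le(1+\kappa)(1+\gamma)\sum_{s\ne s_*}\max\{\zeta_s,\xi\}\,\Delta_s\ln T+c.\tag{2}$$

The proof is in Appendix A. The analysis in [12] compares the allocation at the empirical tuple with the allocation at the true tuple, using both upper and lower hemicontinuity of the confidence sets. We never evaluate the allocation at an estimate. At the fixed rate $(1+\kappa)\zeta_s>0$, the index of $s$ is strictly below $\mu_*$, and compactness preserves this inequality near $\mathcal P$. This also covers empirical tuples outside $\mathcal M_{\mathcal G}$, which [12, Lemma 14] does not. All estimation failures are then collected in one integrable random variable, and the rest is deterministic counting.

Inequality (1) is the bound that [12, Th. 2] asserts for the original rule. The next section determines when that assertion is true.

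## 5 A Counterexample for the Original Rule

Let $K\ge3$ and $1\ge r_1>r_2>0=r_3=\dots=r_K$. Take the unconfounded graph $V_1\to V_2$, where $V_1\in\{1,\dots,K\}$ and $V_2\in\{0,r_2,r_1\}$. The only possibly optimal minimal intervention set is $\{V_1\}$, so we identify $\mathcal I$ with $\{1,\dots,K\}$. Under the true model, intervention $s$ pays $r_s$ with probability one.

**Proposition 2.** *In this instance,*

$$\xi=\zeta_2=\frac1{\ln(r_1/r_2)},\qquad \zeta_3=\dots=\zeta_K=\frac1{\ln(1+r_1/r_2)}.$$

*For every admissible $\epsilon$ and $\gamma$, the original rule satisfies*

$$\lim_{T\to\infty}\frac{R_T}{(1+\gamma)\ln T}=\zeta_2\sum_{s\ge2}\Delta_s.\tag{3}$$

The proof is in Appendix B. In particular, the leading constant of (2) is attained as $\kappa\to0$.

For a concrete case, take $K=3$, $(r_1,r_2)=(5/9,4/9)$ and $\epsilon=1/(5K)$, the tuning used in the experiments of [12]. The limit (3) exceeds $2.98$, while (1) for all $\kappa>0$ would put it below $2.62$.

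**Corollary 3.** *Fix $K\ge2$, $\epsilon\in(0,1/K)$ and $\gamma>0$. The original rule satisfies (1) for all instances with $K$ interventions and all $\kappa>0$ if and only if $\beta\ge K-2$.*

*Proof.* Since $\xi\le\max_{s\ne s_*}\zeta_s$, at most $K-2$ suboptimal interventions have $\zeta_s<\xi$. Therefore

$$\sum_{s\ne s_*}\max\{\zeta_s,\xi\}\Delta_s\le\sum_{s\ne s_*}\zeta_s\Delta_s+(K-2)\max_{s\ne s_*}\zeta_s ,$$

and (2) implies (1) when $\beta\ge K-2$.

If $\beta<K-2$, apply Proposition 2 with $r_1=1$. The limit (3) minus $\sum_{s\ge2}\zeta_s(\Delta_s+\beta)$ equals

$$(K-2-\beta)\zeta_2-(K-2)(1+\beta)\zeta_3 .$$

As $r_2\uparrow1$, we have $\zeta_2\to\infty$ and $\zeta_3\le1/\ln2$. The difference becomes positive, so (1) fails for small $\kappa$. ∎

**Remark 1.** In [12], inequality (28) is proved for $s\ne s_*$, but is summed over all of $\mathcal I$ to obtain (31). Greedy selections of $s_*$ are thus left uncontrolled. They incur no regret themselves, but they advance $N^{\rm e}_t$ and trigger forced selections of poor interventions.

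## 6 Conclusion

We analyzed SCM-AAM with an induction, an exponential supermartingale and a compactness argument. The bound of [12] holds in full generality when greedy exploration skips the empirical leader. For the printed algorithm it holds on all instances exactly when $\beta\ge K-2$, and (2) replaces it otherwise. These results concern the published pseudo-code; we make no claim about its implementation.

# Appendices

## A Finite Time Regret Analysis in Theorem 1

The three lemmas hold under both rules. Throughout, we discard the null event that an outcome of probability zero is observed.

### A.1 Guarantee with Forced Exploration

**Lemma 4.** *For all $t>K$, we have $\min_sN_t(s)\ge\epsilon N_t^{\rm e}/2$.*

*Proof.* We show by induction on $m\ge1$ that all counts are at least $m$ once $N^{\rm e}_t\ge m/\epsilon$. Initialization gives the case $m=1$.

Assume the claim for $m$, and consider the $K$ exploration rounds that start with counter values $\lceil m/\epsilon\rceil,\dots,\lceil m/\epsilon\rceil+K-1$. While some count equals $m$, each such round is forced and raises one of these counts. After these rounds, all counts are at least $m+1$. Since $1/\epsilon>K$, the rounds are complete once $N_t^{\rm e}\ge(m+1)/\epsilon$.

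Hence $\min_sN_t(s)\ge\max\{1,\lfloor\epsilon N^{\rm e}_t\rfloor\}\ge\epsilon N^{\rm e}_t/2$. ∎

### A.2 Supporting Lemma (Concentration)

**Lemma 5.** $\sum_{t>K}\mathbb P(\mathcal P\notin\mathcal C_t)<\infty$.

*Proof.* Let $j=(s,v)$ range over the $d$ pairs with $P_s(v)>0$. In round $t$, put

$$a_j=N_t(s)\bar P_{s,t}(v),\qquad b_j=N_t(s)P_s(v),\qquad g_j(\theta)=a_j\theta-b_j(e^\theta-1).$$

Each $g_j$ is concave, vanishes at $0$, and has supremum $a_j\ln(a_j/b_j)-a_j+b_j$. Since $\sum_ja_j=\sum_jb_j$,

$$Z_t:=\sum_sN_t(s)D(\bar P_{s,t}\|P_s)=\sum_j\sup g_j .$$

For a fixed vector $(\theta_j)$, the process $\exp\sum_jg_j(\theta_j)$ starts at $1$. A selection of $s$ multiplies it by a factor with conditional mean $ye^{1-y}\le1$, where $y=\sum_vP_s(v)e^{\theta_{s,v}}$. Thus

$$\mathbb E\exp\sum_jg_j(\theta_j)\le1.\tag{4}$$

Fix $\lambda\in(1/(1+\gamma),1)$. Let $\Theta_t$ consist of $0$ and the numbers $\pm\lambda^{-k}/t$, $k=0,1,\dots$, that lie in $[-t,t]$. Then $|\Theta_t|=O(\ln t)$. For all $t$ beyond a deterministic threshold, we claim that

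$$\max_{\Theta_t}g_j\ge\lambda\sup g_j-1.\tag{5}$$

If $a_j=0$, then $\sup g_j=b_j$, and a grid point $\theta\le-\lambda t$ gives $g_j(\theta)\ge(1-e^{-\lambda t})b_j\ge\lambda b_j$. Otherwise the maximizer is $\theta^\circ=\ln(a_j/b_j)$. It lies in $[-t,t]$ because $1/t\le a_j/b_j\le1/P_s(v)$. There are two cases.

- If $|\theta^\circ|\ge1/t$, some grid point lies between $\lambda\theta^\circ$ and $\theta^\circ$. By concavity, its value is at least $\lambda g_j(\theta^\circ)$.
- If $|\theta^\circ|<1/t$, then $\sup g_j\le|g_j'(0)\theta^\circ|\le|a_j-b_j|/t\le1$, and the grid point $0$ suffices.

This proves (5). So $Z_t>\ell_t$ implies $\sum_jg_j(\theta_j)>\lambda\ell_t-d$ for some vector in $\Theta_t^d$. By (4), Markov's inequality and a union bound,

$$\mathbb P(\mathcal P\notin\mathcal C_t)=\mathbb P(Z_t>\ell_t)\le(e|\Theta_t|)^d\,t^{-\lambda(1+\gamma)},$$

which is summable. ∎

### A.3 Supporting Lemma (Separation of the Upper Confidence Bound)

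Call $s\ne s_*$ *resolved* in round $t$ if $U_t(s)<\bar\mu_{s_*,t}$.

**Lemma 6.** *Let $s\ne s_*$, $\rho\in(0,1]$ and $\eta=(1+\kappa)\zeta_s^\rho$. Then $\eta<\infty$, and there is $\delta>0$ such that $s$ is resolved in every round $t>K$ with*

$$\mathcal P\in\mathcal C_t,\qquad\|\bar{\mathcal P}_t-\mathcal P\|\le\delta,\qquad N_t(s)\ge\eta\ell_t,\qquad\min_xN_t(x)\ge\rho\eta\ell_t .$$

*Proof.* By (M1) and lower semicontinuity of $D$, all the confidence sets are compact.

*Case 1: $\tilde\mu_s(\mathcal M_{\mathcal G})>\mu_*$.* The index $\tilde\mu_s(\mathcal C^\rho_s(z,\mathcal P))$ tends to $\tilde\mu_s(\mathcal M_{\mathcal G})$ as $z\downarrow0$ by (M2), and to $\mu_s$ as $z\to\infty$ by Pinsker's inequality. So $0<\zeta^\rho_s<\eta<\infty$, and the definition of $\zeta_s^\rho$ gives

$$\tilde\mu_s(\mathcal C_s^\rho(\eta,\mathcal P))<\mu_*.\tag{6}$$

The conditions on the counts give $\mathcal C_t\subseteq\mathcal C_s^\rho(\eta,\bar{\mathcal P}_t)$. If no $\delta$ worked, there would therefore be tuples $\mathcal Q^k\to\mathcal P$ with $\mathcal C_s^\rho(\eta,\mathcal Q^k)$ nonempty and

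$$\tilde\mu_s(\mathcal C_s^\rho(\eta,\mathcal Q^k))\ge\mu_{s_*}(\mathcal Q^k).$$

For each $v$, choose $\mathcal P^{k,v}$ maximizing $P'_s(v)$ over this set. Along a subsequence, $\mathcal P^{k,v}\to\mathcal P^v\in\mathcal M_{\mathcal G}$ for every $v$. Joint lower semicontinuity gives $\mathcal P^v\in\mathcal C^\rho_s(\eta,\mathcal P)$. Hence $\tilde\mu_s(\mathcal C_s^\rho(\eta,\mathcal P))\ge\sum_vv_nP^v_s(v)\ge\mu_*$, contradicting (6).

*Case 2: $\tilde\mu_s(\mathcal M_{\mathcal G})\le\mu_*$.* Here $\eta=0$. Let $r$ be the largest value of $V_n$, so that $r\ge\mu_*>0$. By (M3), $\tilde\mu_s(\mathcal M_{\mathcal G})$ is the sum of $v_n$ over the outcomes consistent with $s$, and one term of this sum equals $r$. It follows that $\mu_*=r$ and that only one consistent outcome $v^\circ$ has positive reward.

Consequently $\bar\mu_{s_*,t}=r$ always, and $P_s(v^\circ)=\mu_s/r<1$. Any $\delta<1-P_s(v^\circ)$ ensures $\bar P_{s,t}(v^\circ)<1$. Every $\mathcal P'\in\mathcal C_t$ then has $P'_s(v^\circ)<1$, since $D(\bar P_{s,t}\|P'_s)$ is finite. Thus $U_t(s)=r\max_{\mathcal C_t}P'_s(v^\circ)<r$. ∎

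### A.4 Main Proof of Theorem 1

*Proof.* Choose $\delta<\frac12\min_{s\ne s_*}\Delta_s$ small enough for Lemma 6 to apply to all $s\ne s_*$ and both $\rho\in\{\epsilon/2,1\}$. Fix $T$, consider only rounds $t\le T$, and put

$$q_s=(1+\kappa)\zeta_s\ell_T,\qquad q=(1+\kappa)\xi\ell_T .$$

**Exceptional rounds.** Draw in advance an i.i.d. sequence from each $P_s$, and let the $m$-th selection of $s$ reveal its $m$-th term. Let $L\ge1$ be the least integer such that, for all $s$ and all $m\ge L$, the empirical distribution of the first $m$ terms is within $\delta$ of $P_s$ in $\|\cdot\|_1$. Hoeffding's inequality [6] says that the frequency of an event in $m$ independent trials deviates from its probability by more than $u$ with probability at most $2e^{-2mu^2}$. Hence

$$\mathbb P(L>k)\le2K|\Omega|\sum_{m\ge k}e^{-2m\delta^2/|\Omega|^2},$$

and $\mathbb EL<\infty$.

Call round $t$ *exceptional* if any of the following holds, and *regular* otherwise:

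- $N_t(S_t)<L$, which includes the initial rounds;
- it is an exploration round with $N_t^{\rm e}<2L/\epsilon$;
- $t>K$ and $\mathcal P\notin\mathcal C_t$.

The first two conditions account for at most $KL+2L/\epsilon+1$ rounds. By Lemma 5, the number $W$ of exceptional rounds has expectation bounded independently of $T$. Each such round costs at most $1$.

**Exploitation.** A regular exploitation round selects $s_*$. Otherwise it would select some $s\ne s_*$ with

$$\mu_s+\delta\ge\bar\mu_{s,t}>U_t(s_*)\ge\mu_*,$$

contrary to the choice of $\delta$.

**Exploration.** In a regular exploration round, Lemma 4 shows that all counts are at least $L$. So $\|\bar{\mathcal P}_t-\mathcal P\|\le\delta$ and $\hat s_t=s_*$. The exploitation test has failed, so some $x\ne s_*$ is unresolved. Suppose the round selects $s\ne s_*$, and let $m$ be the number of earlier exploration rounds that selected $s$.

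- *If the round is greedy, then $m<q_s$.* Under either rule $U_t(s)\ge U_t(x)$, so $s$ is unresolved. We have $N_t(s)\ge m$, and all counts are at least $\epsilon m/2$ by Lemma 4. If $m\ge q_s$, Lemma 6 with $\rho=\epsilon/2$ would make $s$ resolved.
- *If the round is forced, then $m<q$.* All counts are at least $N_t(s)\ge m$. If $m\ge q$, Lemma 6 with $\rho=1$ would make $x$ resolved.

The value of $m$ increases with each such selection. Therefore $s$ is selected in at most $q_s+1$ regular greedy rounds, and in at most $\max\{q_s,q\}+1$ regular rounds altogether. This gives

$$R_T\le\sum_{s\ne s_*}\Delta_s\big(\max\{q_s,q\}+1\big)+\mathbb EW,$$

which proves (b).

**Forced exploration under the challenger rule.** Let $F$ and $G$ be the numbers of forced and greedy rounds. A regular greedy round cannot select $s_*=\hat s_t$, so

$$G\le W+\sum_{s\ne s_*}(q_s+1).$$

At the $k$-th forced selection of any intervention $s$, its initial selection ensures that $k\le N_t(s)\le\epsilon N^{\rm e}_t\le\epsilon(F+G)$. Summing over interventions gives $F\le\epsilon K(F+G)$, that is, $F\le\beta G$. Charging $1$ to each forced or exceptional round, we obtain

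$$R_T\le\sum_{s\ne s_*}\Delta_s(q_s+1)+\mathbb EF+\mathbb EW\le\sum_{s\ne s_*}(\Delta_s+\beta)(q_s+1)+(1+\beta)\mathbb EW .$$

This proves (a). ∎

## B Proof of Proposition 2

*Proof.* **The indices.** The response variable of $V_2$ can have any distribution on the maps from $\{1,\dots,K\}$ to $\{0,r_2,r_1\}$. So $\mathcal M_{\mathcal G}$ consists of all $K$-tuples of reward distributions, and $\mathcal C_t$ is defined by $\sum_sN_t(s)\ln(1/P'_s(r_s))\le\ell_t$. Over this set, the maximum of $P'_s(y)$ is $1$ for $y=r_s$, and $1-e^{-\ell_t/N_t(s)}$ for each other reward $y$. With $\sigma=r_1+r_2$, this gives

$$U_t(s)=\sigma-(\sigma-r_s)e^{-\ell_t/N_t(s)}.\tag{7}$$

The same computation gives $\tilde\mu_s(\mathcal C^\rho_s(\eta,\mathcal P))=\sigma-(\sigma-r_s)e^{-1/\eta}$ for every $\rho$. Setting this equal to $r_1$ yields the stated values of $\zeta_s$ and $\xi$.

**Long stretches of exploration.** Since $U_t(1)\ge r_1$, only intervention 1 can be exploited. If $N_t(2)\le\zeta_2\ell_t$, then (7) gives $U_t(2)\ge r_1$, so round $t$ explores.

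Now let $a$ be real with $K<a\le t$, and suppose $N_t(2)\le\zeta_2\ell_a$. Every round $u\in[a,t)$ has $N_u(2)\le\zeta_2\ell_u$ and therefore explores. By Lemma 4,

$$N_t(2)\le\zeta_2\ell_a\quad\Longrightarrow\quad N_t(2)\ge\tfrac\epsilon2(t-a-1).\tag{8}$$

For $a=t/2$ and large $t$, the two inequalities in (8) are incompatible. Hence

$$N_t(2)>\zeta_2\ell_{t/2}\quad\text{for all large }t.\tag{9}$$

**Late selections of intervention 2 are forced.** Suppose round $t$ selects intervention 2 greedily, and write $m=N_t(2)\ge1$. The original rule gives $U_t(2)\ge U_t(1)$. By (7) and $N_t(1)\le t$,

$$\frac{\ell_t}m\ge\frac1{\zeta_2}+\frac{\ell_t}t .$$

Equivalently, $m\le\zeta_2\ell_a$ with $a=t^{1-m/t}$. In particular $m\le\zeta_2\ell_t$, so $m\ln t\le t$ for large $t$. Then $a\ge t/e>K$, and the inequality $1-e^{-z}\ge z/2$ on $[0,1]$ gives $t-a\ge\frac12m\ln t$. Now (8) yields

$$m\ge\tfrac\epsilon2\big(\tfrac12m\ln t-1\big),$$

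which is impossible for large $t$.

**The regret.** Intervention 2 is selected infinitely often by (9), and eventually only when it is a least selected intervention. So $N_t(s)\ge N_t(2)-1$ for all $s$ and all large $t$. None of the thresholds on $t$ depends on tie-breaking. Together with (9), this gives

$$\liminf_{T\to\infty}\frac{R_T}{(1+\gamma)\ln T}\ge\zeta_2\sum_{s\ge2}\Delta_s .$$

Theorem 1(b), with $\kappa\downarrow0$, gives the matching upper bound. ∎
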